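# Strong Structural Controllability with Few Inputs: Exact Tests for Complex Colors and for Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a colored structured system, each entry of the system matrices is zero, nonzero or arbitrary, and entries of the same color are equal. Consider such a system with $n$ states, $m$ inputs and any number of complex-valued colors. We prove that if some realization is uncontrollable, then at most $m$ colors can be tuned to destroy controllability for almost all values of the others. This yields an exact randomized test for strong structural controllability over $\mathbb C$ that runs in time $(n+m)^{O(m)}$ and accepts every colorable system. For undirected networks with any diagonal pattern, real and complex weights give the same answer. There we obtain a necessary and sufficient color change rule, and a deterministic test that is polynomial for fixed $m$. For unbounded $m$, the undirected problem is coNP-complete, and colorability of general colored systems is NP-hard. Moreover, no polynomial-time sufficient condition for controllability covers all colorable systems, unless Blum integers can be factored by circuits of polynomial size.

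**Index Terms.** Strong structural controllability, colored graphs, undirected networks, computational complexity.

## I. Introduction

The system $\dot x=Ax+Bu$ is often known only through the pattern of its matrices. A pattern is strongly structurally controllable if all of its realizations are controllable [2]. When the entries vary independently, color change rules decide this property in polynomial time [3]–[5].

Symmetry and repeated components force some entries to be equal. Jia, Trentelman, Charalampidis and Camlibel [1], extending [6], modeled such equalities by colors. They characterized the square colored matrices that are nonsingular for all complex values of the colors. From this they derived a sufficient condition for controllability, called colorability. They left open how to find necessary and sufficient conditions, and how to check the conditions algorithmically.

For the weak, or generic, notion of controllability, exact criteria are known for classes of dependent parameters [7] and for symmetric weights [8], [9]. For the strong notion, zero forcing remains exact on undirected networks whose diagonal entries are free [10]. This does not cover networks of identical agents, whose diagonal can be shifted to zero. Nonsingularity of square symmetric patterns with zero diagonal was characterized in [11].

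This paper shows that the number of inputs governs the algorithmic question. Its contributions are as follows.

1. For arbitrary colorings with complex values, we reduce strong structural controllability to a generic property involving at most $m$ colors at a time. This gives an exact randomized test, polynomial for fixed $m$. For fixed $m$ and $q$, it also decides whether the controllable subspace can have codimension at least $q$.
2. For undirected and partly undirected networks with real weights, we give an exact graph-theoretic condition. It can be checked deterministically in polynomial time for fixed $m$.
3. We show that, under standard complexity assumptions, neither the bound on $m$ nor the use of complex values in item 1 can be dropped. For unbounded $m$, colorability is NP-hard, and under a factoring assumption no efficient sufficient condition contains it.

Several ingredients have precedents. Garg and Saxena [12] use random slices to solve polynomial systems of small transcendence degree. Perturbation-tolerant structural controllability [13] also combines generic entries with freely chosen ones. Critical edges come from the theory of nowhere-zero and zero-sum flows [14], [15]. The reductions encode formulas in the manner of Valiant [16], and propositional proofs in the manner of Grigoriev and Hirsch [17].

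Section II contains preliminaries, and Section III states the problem. Section IV treats arbitrary colorings, Section V treats undirected networks, and Section VI gives the lower bounds. Section VII concludes the paper.

## II. Preliminaries

Throughout, $n,m\ge1$ and $V=\{1,\dots,n\}$. The submatrix of $M$ with rows $Y$ and columns $X$ is $M_{YX}$. By the Hautus test, $(A,B)$ is uncontrollable if and only if $z^T[A-\lambda I\;\;B]=0$ for some $\lambda\in\mathbb C$ and some nonzero $z\in\mathbb C^n$.

### A. Colored structured systems and their graphs

A *colored structured system* is an $n\times(n+m)$ matrix $M=[A\;\;B]$ in which each entry is $0$ or one of the *colors* $c_1,\dots,c_k,g_1,\dots,g_l$. Put $N=k+l\le n(n+m)$. A vector $y\in\mathbb C^N$ of color values is *admissible* if every $c_r$ is nonzero. It determines the realization $M(y)=[A(y)\;\;B(y)]$.

The graph of $M$ has vertices $1,\dots,n+m$, and an edge from $j$ to $i$ whenever $M_{ij}$ is a color. The edge is *solid* if that color is some $c_r$, and *dashed* otherwise. A *matching* is a set of colored positions in distinct rows and distinct columns.

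The matrix $\bar M$ is obtained from $M$ by replacing each zero diagonal entry of $A$ with a new nonzero color, and each other diagonal entry with a new arbitrary color. For admissible $y$ and $\lambda\ne0$, the matrix $[A(y)-\lambda I\;\;B(y)]$ is a complex realization of $\bar M$.

### B. Color change rules

All vertices are initially white. The classical rule [5] is the following.

**(R1)** If a vertex has exactly one white out-neighbor, and the edge to it is solid, color that out-neighbor black.

A square colored matrix is *nonsingular* if it is invertible for all admissible complex values. This is characterized by perfect matchings in [1, Theorem 11]. The rule of [1] colors $Y$ black whenever $Y$ is the set of white out-neighbors of a set $X$ and $M_{YX}$ is square and nonsingular. It contains (R1). We call $M$ *colorable* if this rule can make all of $V$ black. We call the system colorable if both $M$ and $\bar M$ are.

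**Lemma 1.** *The matrix $M$ is colorable if and only if some $n$ of its columns form a nonsingular matrix.*

*Proof.* Such columns color $V$ in one step. Conversely, let the steps $(X_t,Y_t)$ color $V$. After step $t$, the set $X_t$ has no white out-neighbors. Hence the sets $X_t$ are disjoint, and their columns form a block triangular matrix with nonsingular diagonal blocks. ∎

### C. Elements of algebraic geometry

We use three standard facts about complex varieties [19].

- **(G1)** If two irreducible subvarieties of $\mathbb C^D$ have dimensions $a$ and $b$, every component of their intersection has dimension at least $a+b-D$.
- **(G2)** The image of a dominant morphism contains a dense Zariski open set.
- **(G3)** A dominant morphism of irreducible varieties that has a finite nonempty fiber preserves dimension.

We also use Renegar's bounds [20]. Let $F,G$ be integer polynomials of degree at most $d\ge2$, and consider the formula

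$$\exists t\in\mathbb R^{\kappa}:\quad F(x,t)=0,\quad G(x,t)\ne0, \tag{1}$$

with free variables $x\in\mathbb R^\ell$.

- **(Q1)** If $\ell=0$ and the coefficients have at most $L$ bits, then (1) can be decided in $L^{O(1)}d^{O(\kappa)}$ bit operations.
- **(Q2)** If $\ell\ge1$, then (1) is equivalent to a Boolean combination of sign conditions on $d^{O(\kappa\ell)}$ polynomials in $x$, each of degree $d^{O(\kappa)}$.

## III. Problem Formulation

**Definition 2.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A colored structured system is *$\mathbb K$-controllable* if $(A(y),B(y))$ is controllable for every admissible $y\in\mathbb K^N$.

Strong structural controllability in [1] is $\mathbb R$-controllability. The test in [1] certifies more, since Lemma 1 and the Hautus test give

$$\text{colorable}\ \Longrightarrow\ \mathbb C\text{-controllable}\ \Longrightarrow\ \mathbb R\text{-controllable}. \tag{2}$$

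**Example 3.** Both implications are strict. The single-input systems

$$\begin{bmatrix}c_1&c_1&c_2\\ c_1&0&c_2\end{bmatrix},\qquad \begin{bmatrix}0&0&c_1\\ c_1&g_1&g_1\end{bmatrix}$$

have Kalman determinants $-c_1c_2^2$ and $c_1(c_1^2+g_1^2)$. The first, taken from [1, Example 8], is $\mathbb C$-controllable. It is not colorable, because the all-ones matrix realizes $\bar M$. The second is $\mathbb R$-controllable but not $\mathbb C$-controllable.

**Problem 4.** Find exact and efficiently checkable conditions for $\mathbb C$-controllability of arbitrary colored systems, and for $\mathbb R$-controllability of undirected networks.

## IV. Algebraic Conditions for Controllability

Define the *defect* of a realization by

$$\delta(y)=n-\operatorname{rank}\mathcal C(y),\qquad \mathcal C=[B\;\;AB\;\cdots\;A^{n-1}B].$$

The first result says that a given defect never requires a coordinated choice of many colors. The case $q=1$ characterizes $\mathbb C$-controllability.

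**Theorem 5.** *Let $1\le q\le n$. The following are equivalent.*

1. *Some admissible $y\in\mathbb C^N$ has $\delta(y)\ge q$.*
2. *There are a set $J$ of at most $qm$ colors and a nonzero polynomial $h$ in the remaining colors with this property: every complex choice of the remaining colors with $h\neq0$ extends to an admissible $y\in\mathbb C^N$ with $\delta(y)\ge q$.*

The proof uses the following lemma, which is needed again in Section V.

**Lemma 6.** *Let $\Sigma\subseteq\mathbb C^{n\times(n+m)}$ be an irreducible closed subvariety of codimension $p$. Suppose that $M(y^0)\in\Sigma$ for some admissible $y^0$. Then there are a set $J$ of at most $p$ colors and a nonzero polynomial $h$ in the remaining colors such that every choice of the latter with $h\ne0$ extends to an admissible $y$ with $M(y)\in\Sigma$.*

*Proof.* Apply (G1) to $\mathbb C^N\times\Sigma$ and the graph of $y\mapsto M(y)$. It follows that a component $W$ of $\{y\mid M(y)\in\Sigma\}$ through $y^0$ has dimension at least $N-p$. Its admissible points form a nonempty Zariski open subset $W^0$.

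The colors generate the function field of $W$, so some $\dim W$ of them form a transcendence basis. Let $J$ consist of the others. The projection of $W^0$ onto the colors outside $J$ is dominant, and (G2) provides $h$. ∎

*Proof of Theorem 5.* Clearly 2) implies 1). For the converse, let $\Sigma_q$ be the closed set of all complex pairs $(A,B)$ with defect at least $q$. By Lemma 6, it suffices to show that $\Sigma_q$ is irreducible of codimension $qm$.

Consider the triples $(\mathcal S,A,B)$ in which $\mathcal S\subseteq\mathbb C^n$ is a subspace of dimension $n-q$ with $A\mathcal S\subseteq\mathcal S$ and $\operatorname{im}B\subseteq\mathcal S$. They form a vector bundle over a Grassmannian. This bundle is irreducible, of dimension

$$q(n-q)+\big(n^2-q(n-q)\big)+(n-q)m=n(n+m)-qm.$$

Over $\mathbb C$, an invariant subspace is contained in invariant subspaces of every larger dimension. Hence the projection to $(A,B)$ has image exactly $\Sigma_q$, which is therefore irreducible. If $A$ has distinct eigenvalues and $B=0$, the fiber is finite and nonempty. The codimension now follows from (G3). ∎

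The bound $qm$ is sharp. Take $n=q$ and $A=0$, and give all entries of $B$ distinct arbitrary colors. Defect $q$ then requires all $qm$ colors to vanish.

**Theorem 7.** *There is a randomized algorithm that decides, in time $(n+m)^{O(qm)}$, whether some admissible complex realization has defect at least $q$. If none exists, its answer is always correct. Otherwise it errs with probability at most $2^{-n}$.*

*In particular, for fixed $m$, $\mathbb C$-controllability is decidable in randomized polynomial time, whatever the number of colors.*

*Proof.* Put $\nu=n+m$. For each set $J$ of at most $qm$ colors, let $t$ list the real and imaginary parts of the colors in $J$. Let $x$ list the other colors, restricted to real values. Define

$$F(x,t)=\sum_{\Delta}|\Delta|^2,\qquad G(x,t)=\prod_{r=1}^k|c_r|^2,$$

where $\Delta$ runs over the minors of $\mathcal C$ of order $n-q+1$. These are integer polynomials of degree at most $2\nu^2$. Formula (1) then says that $x$ extends to an admissible $y$ with $\delta(y)\ge q$.

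For each $J$, the algorithm draws the entries of $x$ independently and uniformly from $\{1,\dots,H\}$ and decides (1). It answers yes if one of these sentences is true. A positive answer is therefore always correct.

Suppose that defect $q$ can be reached, and take $J$ from Theorem 5. If $J$ contains all colors, the algorithm answers yes. Otherwise, the set $\Gamma$ of real $x$ satisfying (1) is dense, because it contains $\{h\ne0\}$.

Let $\Pi$ be the product of the nonzero polynomials supplied by (Q2). Membership in $\Gamma$ is locally constant on $\{\Pi\ne0\}$. By density, $\Gamma$ contains this whole set. Since $\deg\Pi\le\nu^{O(qmN)}$, the Schwartz–Zippel lemma bounds the error probability by $\nu^{O(qmN)}/H$. This is at most $2^{-n}$ for an $H$ with polynomially many bits. The polynomial $\Pi$ is never computed.

There are $\nu^{O(qm)}$ sets $J$. By the Cauchy–Binet formula, $F$ is, up to sign, a coefficient of the characteristic polynomial of $\mathcal C\mathcal C^*$. After $x$ is substituted, $F$ and $G$ have at most $2qm$ variables, so interpolation expands them in time $\nu^{O(qm)}$. By (Q1), each sentence is decided within the same bound. ∎

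**Remark 8.** By (2), this test accepts every colorable system. For real colors it tests a sufficient condition, which by Example 3 covers strictly more systems than colorability.

## V. Color Change Rule and Graph-Theoretic Conditions for Undirected Networks

**Definition 9.** A colored system is *reciprocal* if every color occupies either one position of $M$, or two positions $(i,j)$ and $(j,i)$ of $A$. In the first case we call the color an *arc*, whose *tail* is its column. In the second case we call it a *link* $\{i,j\}$.

Loops and input edges are arcs. The class contains all undirected networks with any zero/nonzero/arbitrary diagonal and any input pattern, as well as networks with both directed and undirected edges. It also covers identical agents: a common diagonal color that is used nowhere else can be replaced by zero without affecting controllability.

For $S\subseteq V$, let $E(S)$ be the set of arcs and links with all endpoints in $S$. For $F\subseteq E(S)$, consider the undirected graph on $S$ formed by the links in $F$. Let $b(F)$ count its components that are bipartite and contain no tail of an arc in $F$. Isolated vertices count as bipartite. A solid edge $e\in E(S)$ is *critical in $S$* if

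$$b(E(S)\setminus\{e\})>b(E(S)).$$

**Definition 10.** A nonempty set $S\subseteq V$ is an *obstruction* if both of the following hold.

- **(O1)** Whenever a vertex outside $S$ has exactly one out-neighbor in $S$, the edge to it is dashed.
- **(O2)** No edge is critical in $S$.

We add a branching rule to (R1). Let $W$ denote the set of white vertices in $V$.

**(R2)** If an edge with endpoints $i$ and $j$ is critical in $W$, continue with two copies of the graph. Color $i$ black in one copy and $j$ black in the other.

The rules are applied in any order until neither applies in any copy.

**Theorem 11.** *A reciprocal system is $\mathbb R$-controllable if and only if it is $\mathbb C$-controllable. This holds if and only if*

*(a) the graph of $M$ has no obstruction, and*

*(b) rule (R1) colors all of $V$ black in the graph of $\bar M$.*

*Condition (a) holds if and only if (R1) and (R2), applied to the graph of $M$, color all of $V$ black in every copy.*

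We first identify the supports of left null vectors.

**Lemma 12.** *Let $M$ be reciprocal and let $\mathbb K\in\{\mathbb R,\mathbb C\}$. A nonempty $S\subseteq V$ is the support of some $z\in\mathbb K^n$ with $z^TM(y)=0$, for some admissible $y\in\mathbb K^N$, if and only if $S$ is an obstruction.*

*Proof.* Let $\mathbf e_i$ be the unit vectors of $\mathbb K^S$. Put $v_e=\mathbf e_i+\mathbf e_j$ for a link $e=\{i,j\}$, and $v_e=\mathbf e_j$ for an arc $e$ with tail $j$.

A vector annihilates all $v_e$ with $e\in F$ exactly when it takes opposite values across links and vanishes at tails of arcs. The space of such vectors has dimension $b(F)$. Thus the $v_e$ with $e\in F$ have rank $|S|-b(F)$. Consequently, a solid edge $e$ is critical if and only if $w_e=0$ in every solution of

$$\sum_{e\in E(S)}w_ev_e=0. \tag{3}$$

Suppose that $z^TM(y)=0$ and that $z$ has support $S$. The columns outside $S$ give (O1). For an edge $e\in E(S)$ at position $(i,j)$, put

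$$w_e=z_iM_{ij}(y)z_j. \tag{4}$$

For a link, both positions give the same value. Multiplying the equation of column $j\in S$ by $z_j$ gives coordinate $j$ of (3). Since $w_e\ne0$ for every solid edge, (O2) follows.

Conversely, let $S$ be an obstruction and let $z$ be its indicator vector. By (O2), a generic real solution of (3) is nonzero on all solid edges. Use it for the colors in $E(S)$. Then $z$ annihilates every column in $S$.

Now consider the colored positions $(i,j)$ with $i\in S$ and $j\notin S$. Their colors are pairwise distinct and still unassigned, because a mirrored position $(j,i)$ lies in a row outside $S$. By (O1), they can be given admissible real values that sum to zero in each column. Give all remaining colors the value $1$. ∎

*Proof of Theorem 11.* Suppose that (a) and (b) hold. By Lemma 12, no complex realization fails the Hautus test at $\lambda=0$. By (b) and Lemma 1, none fails it at $\lambda\neq0$. So the system is $\mathbb C$-controllable, and hence $\mathbb R$-controllable.

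If (a) fails, Lemma 12 gives an uncontrollable real realization.

If (b) fails, let $S\ne\emptyset$ be the final set of white vertices in $V$. It satisfies (O1). For $j\in S$, let $d_j$ be the number of out-neighbors of $j$ in $S$ in the graph of $M$. We have $d_j\ge1$, since otherwise the solid loop at $j$ in $\bar M$ would color $j$ black.

Put $z_j=\sqrt{d_j}$ on $S$ and $z_j=0$ elsewhere. Give each colored position $(i,j)\in S\times S$ the value $1/(z_iz_j)$. This respects the links, and

$$(z^TA)_j=d_j/z_j=z_j\qquad(j\in S).$$

As in Lemma 12, (O1) lets us choose the other colors so that $z$ annihilates every column outside $S$. Then $z^T[A-I\;\;B]=0$, so this real realization is uncontrollable.

It remains to prove the last assertion. If a copy stops with $W\ne\emptyset$, then $W$ is an obstruction. Conversely, let $z\ne0$ be a left null vector of a realization, and suppose that its support lies in $W$. Rule (R1) only colors vertices at which $z$ vanishes. The values (4) solve (3) with $W$ in place of $S$, so a critical edge has $z_iz_j=0$. Hence the support stays white in one of the two copies made by (R2). Some copy therefore never becomes entirely black. ∎

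If $A$ has no zero diagonal entry, every realization of $M$ realizes $\bar M$. Then (b) implies (a), and we recover the classical condition.

Branching may create exponentially many copies. The next theorem reduces the search to polynomially many sets when $m$ is fixed. Let $P$ be a set of columns and $Z$ a set of rows. Delete both from $M$, and let $S(P,Z)$ be the set of remaining rows that are missed by some maximum matching.

**Theorem 13.** *Let $M$ be reciprocal, and suppose that some matching covers all its rows. If $M$ has an obstruction, then it has one of the form $S(P,Z)$ with*

$$|P|\le2m+2,\qquad |Z|\le2m+1.$$

*Consequently, $\mathbb R$-controllability of any reciprocal system can be decided deterministically in time $(n+m)^{4m+O(1)}$.*

We need the fact that symmetry causes no cancellation in minors. Related generic rank results appear in [8], [9].

**Lemma 14.** *If the colors are treated as indeterminates, the rank of every submatrix of a reciprocal $M$ equals the size of its largest matching.*

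*Proof.* Consider a square submatrix $M_{YX}$. In the graph of $M$, a perfect matching of $M_{YX}$ is a union of disjoint directed paths and cycles. The paths run from $X\setminus Y$ to $Y\setminus X$.

Two matchings that give the same monomial use the same arcs and links with the same multiplicities. They therefore have the same underlying paths and cycles. The directions of the paths are fixed, so the matchings differ only by the reversal of some cycles. Reversing a cycle preserves the sign. Hence no terms of the determinant cancel. ∎

*Proof of Theorem 13.* The $n\times(n+m)$ matrices of rank less than $n$ form an irreducible variety of codimension $m+1$. By Lemma 12, some admissible realization lies in it. Take $J$ and $h$ from Lemma 6, so that $|J|\le m+1$.

Give the colors outside $J$ values that are algebraically independent over $\mathbb Q$ and satisfy $h\ne0$. Extend them to an admissible $y$ for which $z^TM(y)=0$ with $z\ne0$. By Lemma 12, the support $S$ of $z$ is an obstruction.

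Let $P$ be the set of columns that contain a color of $J$. Then $|P|\le2m+2$. Let $M'$ be $M(y)$ without these columns. All colors in $M'$ have algebraically independent values, so Lemma 14 applies to its submatrices. In particular, $M'$ has rank at least $n-|P|$, and its left kernel $\mathcal K$ has dimension at most $|P|$.

Let $\mathcal K_S$ consist of the vectors in $\mathcal K$ that vanish outside $S$. It contains $z$, so its codimension in $\mathcal K$ is at most $|P|-1$. It is therefore cut out of $\mathcal K$ by the coordinates in some set $Z\subseteq V\setminus S$ with $|Z|\le|P|-1$. Thus $\mathcal K_S$ is the left kernel of $M'$ with the rows $Z$ deleted. The union of the supports of its vectors is exactly $S$.

A row lies in the support of some left null vector if and only if deleting it leaves the rank unchanged. By Lemma 14, this means that some maximum matching misses it. Hence $S=S(P,Z)$.

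The algorithm first checks (b) and the existence of a matching that covers all rows. Both are necessary for controllability. It then tests (O1) and (O2) on each nonempty $S(P,Z)$. There are $O((n+m)^{4m+3})$ pairs $(P,Z)$, and each takes polynomial time. ∎

**Example 15.** Let $D$ be the undirected graph formed by the cycles $(1,2,3,4)$ and $(5,6,7,8)$ and the bridge $\{1,5\}$. Add an isolated state $9$, and three inputs with out-neighbor sets $\{1,9\}$, $\{2,9\}$ and $\{5,6\}$. All edges are solid and the diagonal is zero.

Rule (R1) cannot start in the graph of $M$. By [5], the pattern without its symmetry is not strongly structurally controllable.

The rule of [1] cannot start either. Every nonzero column has at least two entries, so a candidate block with one perfect matching has a second one. If the two give the same monomial, they contain a 4-cycle, and replacing it by two 2-cycles gives a different monomial. Since nothing cancels, the determinant is not a monomial, and the block fails the criterion of [1, Theorem 11].

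However, the bridge is critical. If vertex $1$ is black, (R1) colors $9,2,3,4,5,6,7,8$ in turn. If vertex $5$ is black, it colors $6,7,8,1,9,2,3,4$. In the graph of $\bar M$, vertex $9$ colors itself, and $1,\dots,8$ follow. By Theorem 11, the network is controllable for all admissible weights.

## VI. Lower Bounds

We first show that symmetry alone makes the problem hard when $m$ is unbounded.

**Theorem 16.** *Deciding $\mathbb R$-controllability of reciprocal systems is coNP-complete. This holds even if $A$ is symmetric with zero diagonal, all edges are solid, and each input drives one state.*

*Proof.* Condition (b) can be checked in polynomial time, and so can a proposed obstruction. Hence the problem is in coNP.

Take a 3-CNF formula. Create two states $t,t'$ and, for each variable, a copy of the bipartite graph $D$ of Example 15. Its two sides represent the two literals of that variable. For each set $T$ in the following list, add a new state, called a leader, that has its own input and is linked to the vertices of $T$:

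1. $\{t,t'\}$, and every pair of vertices on the same side of a copy of $D$;
2. $\{a,t,t'\}$, for one vertex $a$ on each side of each copy;
3. for each clause, $t$ together with two vertices from the side of each of its literals.

In the graph of $\bar M$, the inputs color the leaders. Then $t$ and $t'$ color themselves, and the leaders of types 2 and 1 color the remaining states. Thus (b) holds.

Let $S$ be an obstruction. By (O1), it contains no leader, and $|S\cap T|\ne1$ for every listed $T$. By type 1, $S$ is a union of whole sides and possibly $\{t,t'\}$. By type 2, it contains $t$ and $t'$. By type 3, it contains the side of some literal of each clause. It cannot contain both sides of a copy of $D$, since the bridge would then be critical. So the formula is satisfiable.

Conversely, given a satisfying assignment, let $S$ consist of $t,t'$ and the sides of the true literals. Then $E(S)=\emptyset$. Each vertex on a false side has at least two neighbors in $S$, and no listed $T$ meets $S$ exactly once. So $S$ is an obstruction. ∎

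The next theorem answers the algorithmic question of [1] for unbounded $m$. A Blum integer is a product of two distinct primes congruent to $3$ modulo $4$.

**Theorem 17.**

1. *Deciding whether a colored system is colorable is NP-hard.*
2. *If some polynomial-time algorithm accepts all colorable systems and accepts only $\mathbb R$-controllable systems, then Blum integers can be factored by circuits of polynomial size.*

The proof is given in the Appendix. Our last result shows that the remaining features of Theorem 7 are also hard to improve.

**Theorem 18.**

1. *An algorithm for $\mathbb C$-controllability with running time $\phi(m)n^{o(m)}$, for a computable $\phi$, would refute the exponential time hypothesis. A randomized algorithm would refute its randomized version.*
2. *A deterministic polynomial-time algorithm for $\mathbb C$-controllability with $m=1$ would give one for identity testing of arithmetic formulas.*
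3. *For arbitrary colorings, $\mathbb R$-controllability is coNP-hard already for $m=1$.*

The remaining reductions use a single nonzero color $c$. After dividing all entries by $c$, we may assume $c=1$. We identify a column of $M$ with the equation it imposes on a left null vector.

A *program* starts from a register $z_0$ and defines further registers by

$$z_j+\sum_{i<j}\alpha_{ij}z_i=0,\qquad \alpha_{ij}\in\{0,1,g_1,\dots,g_l\}. \tag{5}$$

A constant number of steps suffices to negate or copy a register, to add two registers, or to multiply one by some $g_s$. Integer multiples are obtained by doubling. By induction on formulas, if $f\in\mathbb Z[g]$ is given by an arithmetic formula and $z_i$ is any register, then polynomially many further steps compute $fz_i$.

**Lemma 19.** *From arithmetic formulas for $f_1,\dots,f_m\in\mathbb Z[g]$, one can construct in polynomial time a colored system with $m$ inputs that is $\mathbb K$-controllable if and only if the $f_r$ have no common zero over $\mathbb K$.*

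*Proof.* For each $f_r$, take a program with $z_1=0$ and last register $z_s=f_rz_0$. The programs share only $z_0$, and their registers are the states.

Column $0$ of $A$ is zero. Within each program, an input column encodes $z_1=0$. For $1\le j<s$, column $j$ of $A$ encodes equation (5) for $z_{j+1}$. Column $s$ encodes $z_s=0$.

Let $z^T[A-\lambda I\;\;B]=0$. If $z_0=0$, then all registers vanish in turn, for any $\lambda$. If $z_0\neq0$, column $0$ gives $\lambda=0$. The remaining equations are then solvable exactly when all $f_r(g)$ vanish. ∎

*Proof of Theorem 18.* For 1), take a graph on $\{1,\dots,\nu\}$ and an integer $p\le\nu$. Put $\ell_u(a)=\prod_{w\ne u}(a-w)$ and

$$E(a,a')=\sum\ell_u(a)^2\ell_v(a')^2,$$

where the sum runs over the ordered pairs $(u,v)$ that are equal or nonadjacent. The $p+1$ equations

$$\prod_{w=1}^{\nu}(g_i-w)=0\quad(1\le i\le p),\qquad \sum_{i<j}E(g_i,g_j)=0$$

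have a complex solution exactly when the graph has a $p$-clique. Lemma 19 gives a system with $p+1$ inputs and $\nu^{O(1)}$ states. Under the exponential time hypothesis, $p$-clique has no algorithm with running time $\phi(p)\nu^{o(p)}$ [21].

For 2), let $g_0$ be a new color. The polynomial $1+g_0f$ has no complex zero exactly when $f$ is identically zero. For 3), use the sum of the squares of the polynomials in 1). ∎

## VII. Conclusion

With a bounded number of inputs, strong structural controllability has an exact polynomial-time test in two settings. The test is randomized for arbitrary colorings with complex values, and deterministic for reciprocal networks with real weights. Both rest on the fact that a loss of controllability, if it occurs at all, can be produced by tuning a few colors.

For arbitrary colorings with real values, the condition tested is only sufficient. An exact polynomial-time test would imply P = NP, even for one input. It remains open whether reciprocal systems admit a test with running time $\phi(m)n^{O(1)}$.

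## Appendix: Proof of Theorem 17

In both parts we take $A=0$, so $\bar M$ is colorable. By Lemma 1, the system is colorable if and only if some $n$ columns of $B$ form a nonsingular matrix. It is $\mathbb R$-controllable if and only if all real realizations of $B$ have full row rank.

*Part 1.* We reduce from exact cover, with sets $S_1,\dots,S_p\subseteq\{1,\dots,l\}$. The rows are $z_0,\dots,z_l,w_1,\dots,w_p$. There are $l+1$ fixed columns,

$$z_0+z_s=0\quad(1\le s\le l),\qquad z_0+\sum_iw_i+\sum_sg_sz_s=0.$$

For each $i$ there is also a pair of columns,

$$w_i=0,\qquad w_i+\sum_{s\in S_i}g_sz_s=0.$$

The two columns of a pair coincide at $g=0$, so a nonsingular selection contains at most one of them. By counting, it contains all fixed columns and exactly one column of each pair.

Let $I$ be the set of indices for which the second column is selected. Eliminating all unknowns except $z_0$ leaves

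$$\Big(1+\sum_{i\in I}\sum_{s\in S_i}g_s-\sum_{s=1}^lg_s\Big)z_0=0.$$

The coefficient is nonzero for all $g$ exactly when the sets $S_i$ with $i\in I$ form an exact cover.

*Part 2.* A Frege system is a propositional proof system given by finitely many sound rule schemas that are implicationally complete. We use the following theorem of Bonet, Pitassi and Raz [18]. Unless Blum integers can be factored by circuits of polynomial size, there is a family of formulas $\Phi(x,u)$ and $\Psi(x,v)$, sharing only the variables $x$, such that:

- a contradiction can be derived from $\Phi$ and $\Psi$ by a Frege proof of polynomial size;
- no circuits of polynomial size can, given $x$, always name an unsatisfiable formula among $\Phi(x,\cdot)$ and $\Psi(x,\cdot)$.

We construct such circuits from the assumed algorithm. Fix $x$. Translate a formula $\psi$ in the variables $v_1,\dots,v_l$ into an arithmetic formula $p_\psi$, with $0$ standing for true and $1$ for false:

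$$p_{v_s}=g_s,\qquad p_{\neg\psi}=1-p_\psi,\qquad p_{\psi\vee\chi}=p_\psi p_\chi.$$

Conjunctions are translated by De Morgan's law. Put $f_0=p_{\Psi(x,\cdot)}$ and $f_s=g_s^2-g_s$ for $1\le s\le l$.

*Claim.* If $\Phi(x,\cdot)$ is satisfiable, then a program with steps of the form (5) computes $z_0$ from the registers $f_0z_0,\dots,f_lz_0$ alone. Its length has a polynomial bound $T$ that does not depend on $x$.

To prove this, substitute $x$ and a satisfying $u$ into the Frege proof. Then $p_\Phi=0$. An integer polynomial that vanishes on $\{0,1\}^a$ lies in the ideal of $\mathbb Z[X_1,\dots,X_a]$ generated by the $X_i^2-X_i$. Applied to the connectives, this expresses $p_\psi^2-p_\psi$ through the corresponding polynomials of the immediate subformulas. So the program can compute $(p_\psi^2-p_\psi)z_0$ for every subformula $\psi$ in the proof.

Next, consider a rule schema whose conclusion translates to $p_0$ and whose premises translate to $p_1,\dots,p_r$. By soundness, $p_0\prod_{i=1}^r(1-p_i)$ vanishes at all Boolean values of the schema variables $X_j$. Hence $p_0$ is a fixed integer polynomial combination of $p_1,\dots,p_r$ and the $X_j^2-X_j$.

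After formulas are substituted for the $X_j$, all coefficients in these identities have formulas of polynomial size. Line by line, the program computes $p_\psi z_0$ for each line $\psi$ of the proof. The last line is the constant false and gives $z_0$. This proves the claim.

We now define $B$, using only $\Psi(x,\cdot)$ and $T$. Its first part encodes a program that computes $f_0z_0,\dots,f_lz_0$ from $z_0$. For $j=1,\dots,T$, call these $l+1$ registers and $w_1,\dots,w_{j-1}$ the *sources* of step $j$.

For each source $\xi$ and each $\alpha\in\{1,g_1,\dots,g_l\}$, add a row $\sigma_{j,\xi,\alpha}$ and the pair of columns

$$\sigma_{j,\xi,\alpha}=0,\qquad \sigma_{j,\xi,\alpha}+\alpha\xi=0.$$

Add rows $w'_j,w_j$ and the columns

$$w_j'+\sum_{\xi,\alpha}\sigma_{j,\xi,\alpha}=0,\qquad w_j+w_j'=0.$$

Finally, add the column $w_T=0$. The matrix $B$ has polynomial size.

If $\Psi(x,\cdot)$ is satisfiable, all $f_s$ vanish at some Boolean point $g$. Put $z_0=1$, run the first part, and set all later unknowns to zero. This is a nonzero left null vector, so the system is not $\mathbb R$-controllable.

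If $\Phi(x,\cdot)$ is satisfiable, pad the program of the claim to length $T$ by initial zero registers. Select one column of each pair so that $w_1,\dots,w_T$ execute it, and keep all unpaired columns. The selected matrix is square. For every complex $g$, its equations express all unknowns as multiples of $z_0$ and give $z_0=w_T=0$. So it is nonsingular, and the system is colorable.

Run the assumed algorithm on this system. If it accepts, $\Psi(x,\cdot)$ is unsatisfiable. If it rejects, $\Phi(x,\cdot)$ is unsatisfiable. This yields the required circuits. ∎

## References

[1] J. Jia, H. L. Trentelman, N. Charalampidis, and M. K. Camlibel, "Strong structural controllability of colored structured systems," arXiv:2003.02168, 2020.

[2] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[3] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

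[4] M. Trefois and J.-C. Delvenne, "Zero forcing number, constrained matchings and strong structural controllability," *Linear Algebra Appl.*, vol. 484, 2015.

[5] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353, 2019.

[6] J. Jia, H. L. Trentelman, W. Baar, and M. K. Camlibel, "Strong structural controllability of systems on colored graphs," arXiv:1810.05580, 2018.

[7] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] T. Menara, D. S. Bassett, and F. Pasqualetti, "Structural controllability of symmetric networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] J. Li, X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, "Structural target controllability of undirected networks," arXiv:1809.06773, 2018.

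[10] S. S. Mousavi, M. Haeri, and M. Mesbahi, "On the structural and strong structural controllability of undirected networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] C. Grood, J. Harmse, L. Hogben, T. J. Hunter, B. Jacob, A. Klimas, and S. McCathern, "Minimum rank with zero diagonal," *Electron. J. Linear Algebra*, vol. 27, 2014.

[12] A. Garg and N. Saxena, "Special-case algorithms for blackbox radical membership, Nullstellensatz and transcendence degree," in *Proc. ISSAC*, 2020.

[13] Y. Zhang, Y. Xia, G. Wang, and J. Zhang, "Perturbation-tolerant structural controllability for linear systems," *IEEE Trans. Autom. Control*, 2024.

[14] A. Bouchet, "Nowhere-zero integral flows on a bidirected graph," *J. Combin. Theory Ser. B*, vol. 34, 1983.

[15] S. Akbari, N. Ghareghani, G. B. Khosrovshahi, and A. Mahmoody, "On zero-sum 6-flows of graphs," *Linear Algebra Appl.*, vol. 430, 2009.

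[16] L. G. Valiant, "Completeness classes in algebra," in *Proc. STOC*, 1979.

[17] D. Grigoriev and E. A. Hirsch, "Algebraic proof systems over formulas," *Theoret. Comput. Sci.*, vol. 303, 2003.

[18] M. L. Bonet, T. Pitassi, and R. Raz, "On interpolation and automatization for Frege systems," *SIAM J. Comput.*, vol. 29, 2000.

[19] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013, ch. 1.

[20] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III," *J. Symbolic Comput.*, vol. 13, 1992.

[21] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. System Sci.*, vol. 72, 2006.
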